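# Approximating the Shapley Value with Marginal Contributions at No Extra Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation sampling estimates a player's Shapley value by an average of that player's marginal contributions. It therefore values null and dummy players exactly and never charges a player who does no harm. With $n$ players and $T$ evaluations, however, its variance is of order $n/T$. SVARM and its successors lower this to order $1/T$ by abandoning marginal contributions, and they lose these guarantees. We show that the loss is unnecessary. For games with values in $[0,1]$, our algorithm *SWAM* returns unbiased estimates, each of which is, in every run, a weighted average of observed marginal contributions of its player. Its variance is at most $(\pi^2/4+o(1))/T$ as $T/(n\log^6 n)\to\infty$. Two lower bounds show that any algorithm with these properties must sample adaptively and must violate Young's marginality axiom.

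## 1 Introduction

A cooperative game assigns a worth to every coalition of $n$ players, and the Shapley value divides the worth of the grand coalition among them. In machine learning the players are often features or training points. Evaluating a coalition then means running or retraining a model, so the Shapley value must be approximated from a budget of $T$ evaluations.

The classical method, *ApproShapley* [1], averages sampled marginal contributions. Whatever the random draws, its estimate lies between the player's smallest and largest marginal contribution. This is the two-sided form of Milnor's reasonableness condition [2], and it gives the following guarantees in every run:

- A null player receives exactly zero.
- A dummy player, whose marginal contribution is constant, receives exactly that constant.
- A player who never lowers a coalition's worth is never charged.
- In a superadditive game, nobody receives less than their stand-alone worth.

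The drawback is a variance of order $n/T$. Kolpaczki, Bengs, Muschalik and Hüllermeier [3] replaced the factor $n$ by $\log n$. Their algorithms SVARM and Stratified SVARM dispense with marginal contributions, so that one evaluation updates many estimates. Neither has any of the guarantees above. For example, a feature that the model ignores generally receives a nonzero score. We ask whether these algorithms can be improved so that the guarantees return while accuracy and unbiasedness remain.

**Contribution.** We call an algorithm *averaging* if each estimate is always a convex combination of observed marginal contributions of its player. We construct an unbiased averaging algorithm, *Shapley values as Weighted Averages of Marginals* (SWAM). For games with values in $[0,1]$ it compares as follows.

| Algorithm | Unbiased | Averaging | Variance bound per player |
|---|---|---|---|
| ApproShapley [1] | yes | yes | $O(n/T)$ |
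| SVARM [3] | yes | no | $O(\log n/(T-2n))$ |
| Optimized sample reuse [4] | yes | no | $(\pi^2/4+o(1))/T$ |
| SWAM | yes | yes | $(\pi^2/4+o(1))/T$ |

SWAM reaches mean squared error $\varepsilon^2$ for every player with $O(\varepsilon^{-2}+n\log^6 n)$ evaluations, compared with $O(n/\varepsilon^2)$ for ApproShapley.

We also prove two lower bounds, for $n\le T\le 2^{n/10}$. A non-adaptive algorithm that gives zero to null players has mean squared error $\Omega(n^2/T^2)$. An algorithm whose estimate for a player depends only on that player's marginal contributions has error $\Omega(n/(T\log T))$, even if it is adaptive, biased and nonlinear. Thus marginal contributions can be averaged efficiently, but only if the averaging draws on other information about the game.

## 2 Related Work

Stratification [5] and correlated permutations [6] refine ApproShapley while keeping it averaging. To our knowledge, $O(n/T)$ is the best published worst-case variance of an unbiased averaging algorithm for general bounded games.

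A second line of work follows the maximum sample reuse principle of Wang and Jia [7]. Li and Yu [8] optimized the distribution of coalition sizes, and Li, Yu and Low [4] obtained an unbiased estimator with total squared error $O(n/T)$, that is, $O(1/T)$ per player. We use their estimator as a component. The view that estimators based on marginal contributions cannot achieve such reuse is expressed in [3, 8]. Regression methods have related guarantees [9], and adaptive coalition selection has been studied through Bayesian design [10]. None of the methods in this second line is averaging.

Our sampler builds on ideas from property testing. Redrawing a block of variables to detect its influence, and halving to locate a relevant variable, are standard in junta testing [11, 12]. Bao, De and Kannan [13] use block redrawing to test the maximum influence. For monotone functions, influential edges can be found along chains [14]. Unbiasedness requires more than finding such edges: we need their exact sampling probabilities, without monotonicity. We then weight by inverse probabilities, following Horvitz and Thompson [15].

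## 3 Problem Statement

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal N_i=\mathcal N\setminus\{i\}$. Throughout, a game is a function $\nu:\mathcal P(\mathcal N)\to[0,1]$ with $\nu(\emptyset)=0$. For $S\subseteq\mathcal N_i$ write $\Delta_i(S)=\nu(S\cup\{i\})-\nu(S)$. The Shapley value is

$$
\phi_i=\sum_{S\subseteq\mathcal N_i}w_S\,\Delta_i(S),\qquad
w_S=\frac1{n\binom{n-1}{|S|}}=\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp .
$$

The weights $w_S$ form a probability distribution $P^w$. We put $a_i=\sum_S w_S|\Delta_i(S)|$ and $L=\lceil\log_2n\rceil$, and $H_k$ denotes the $k$-th harmonic number.

An algorithm with budget $T$ uses a random seed and evaluates $\nu$ at most $T$ times in every run. The empty coalition counts as evaluated for free. We measure accuracy by the mean squared error (MSE) $\mathbb E[(\hat\phi_i-\phi_i)^2]$ of each player.

The marginal contribution $\Delta_i(S)$ is *observed* if both $S$ and $S\cup\{i\}$ are evaluated. An algorithm is

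- *averaging* if every $\hat\phi_i$ is always a convex combination of observed values $\Delta_i(S)$;
- *non-adaptive* if the evaluated coalitions depend only on the seed;
- *marginalist* if, for each seed, $\hat\phi_i$ depends on the game only through the function $\Delta_i$.

The last condition is Young's marginality axiom [16], imposed on each run. ApproShapley has all three properties.

## 4 Split Sampler

Our first tool samples marginal contributions of a whole set $U$ of players, each with probability proportional to its weight and absolute value. Its expected cost is small when these marginal contributions are mostly zero.

Arrange $U$ in a tree of *blocks* of depth $L$ with root $U$. Above depth $L$, a block with at least two players has two children, whose sizes differ by at most one and which partition it. A singleton has a copy of itself as its only child. All leaves are singletons.

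Let $\mu_{p,B}$ be the law of the following pair $(S,S')$. The coalition $S$ contains each player independently with probability $p$, and $S'$ arises from $S$ by redrawing the membership of the players in $B$. Define

$$
\kappa=\int_0^1\frac{\mu_{p,U}(S\ne S')}{2p(1-p)}\,dp
=\sum_{j=0}^{|U|-1}\int_0^1\bigl(1-2p(1-p)\bigr)^j\,dp\le 2H_n .
$$

The inequality uses symmetry about $p=1/2$ and $2p(1-p)\ge p$ for $p\le1/2$. Put $\lambda=L/(L+1)$, so that $\lambda^{-L}\le e$.

> **Algorithm 1: SplitSampler**$(U,\gamma)$, for $0<\gamma\le1/(2eH_n)$
>
> 1. With probability $1-\kappa\gamma\lambda^{-L}$, stop.
> 2. Draw $(p,S,S')$ from the probability measure $\dfrac{\mathbb 1[S\ne S']\,\mu_{p,U}(S,S')}{2\kappa\,p(1-p)}\,dp$. Draw $\theta$ uniformly from $[0,1]$. Call a pair of coalitions *split* if exactly one of them has worth above $\theta$.
> 3. Evaluate $S$ and $S'$. If they are split, the root receives $(S,S')$.
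> 4. Whenever a block receives a pair $(S,S')$, do the following for each child $C$.
>    - Form a list consisting of $S$ and $L$ copies of $S$ with $C$ redrawn independently. Form a second list from $S'$ in the same way. Evaluate the $2L$ new coalitions.
>    - Let $K$ count the split pairs with one entry from each list. Let $K'$ count the unordered split pairs with both entries in the same list.
>    - With probability $K'/K$, choose one of the latter pairs uniformly and pass it to $C$ in random order.
> 5. A pair received by a leaf $\{i\}$ has the form $\{S,S\cup\{i\}\}$. Player $i$ then *reports* $S$.

Step 4 is well defined. We have $K\ge1$, and if the lists contain $x$ and $y$ entries with worth above $\theta$, then

$$
K-K'=(x-y)^2\ge0. \tag{1}
$$

This is the two-valued case of the classical nonnegativity of the energy distance.

**Theoretical analysis.** Ordinary halving overlooks positive and negative marginal contributions that cancel within a block. The two lists correct for this exactly. The proof is in Appendix A.

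**Theorem 1.** *In Algorithm 1, each $i\in U$ reports at most one coalition, and reports $S$ with probability exactly $\gamma\,w_S|\Delta_i(S)|$. The number of evaluations is always at most $8nL$, and its expectation is at most*

$$
4e\gamma\Bigl(H_n+L^2\sum_{i\in U}a_i\Bigr).
$$

## 5 SWAM

SWAM maintains for each player an estimate $c_i$ and an interval $I_i$ whose endpoints are observed marginal contributions. It keeps $c_i$ in $I_i$ at all times. Clipping would introduce a bias, so it chooses between two unbiased updates before drawing the next sample.

**Interior players.** A player whose estimate is well inside $I_i$ uses the following shared sample, which is the estimator of [4] with centred worths. Let $Q=\sum_{s=1}^{n-1}(s(n-s))^{-1/2}$. Draw a size $s$ with probability $1/(Q\sqrt{s(n-s)})$ and a uniform coalition $A$ of that size. Set

$$
Y_i=\frac{\nu(\mathcal N)}n+Q\Bigl(\nu(A)-\frac12\Bigr)\chi_i,\qquad
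\chi_i=\begin{cases}\sqrt{(n-s)/s}&i\in A,\\ -\sqrt{s/(n-s)}&i\notin A.\end{cases}
$$

This estimate is unbiased and has variance $v_i:=\mathbb V[Y_i]\le\pi^2/4$ (Lemma 1).

**Boundary players.** The remaining players occasionally receive a marginal contribution and move towards it. Such a move stays within the enlarged interval. We combine the Split Sampler with a small amount of direct sampling, which also finds marginal contributions equal to zero.

**Parameters.** Let $C_0$ be a sufficiently large absolute constant and set

$$
\eta=C_0\Bigl(\frac{nH_T^6}{T}\Bigr)^{1/4},\qquad R=\frac{\eta\sqrt T}{H_T},\qquad m=\lceil(1-\eta)T\rceil .
$$

We assume $\eta\le1/2$. This holds whenever $T\ge Cn\log^6n$, for a suitable absolute constant $C$.

> **Algorithm 2: SWAM**
>
> 1. Evaluate the prefixes of a uniformly random permutation. Let $c_i$ be the marginal contribution of $i$ in it, and let $I_i=[c_i,c_i]$.
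> 2. For $t=2,\dots,m$:
>    - (a) If fewer than $8nL+n+1$ evaluations remain, compute the marginal contributions $X_i$ in a fresh random permutation. Return $\hat\phi_i=\frac{t-1}mc_i+\frac{m-t+1}mX_i$ for all $i$.
>    - (b) Let $U_t=\{i:[c_i-R/t,\,c_i+R/t]\not\subseteq I_i\}$ and $d_i=\max\{1/t,\ |c_i|/R\}$.
>    - (c) Draw a fresh $Y$. For $i\notin U_t$, set $c_i\leftarrow c_i+(Y_i-c_i)/t$.
>    - (d) If $U_t\neq\emptyset$, toss a fair coin. On heads, run SplitSampler$(U_t,2/R)$. On tails, each $i\in U_t$, with probability $2d_i$, draws $S\sim P^w$, evaluates $\Delta_i(S)$ and reports $S$.
>    - (e) If $i$ reported $S$, enlarge $I_i$ minimally to contain $\Delta_i(S)$ and set
>    $$c_i\leftarrow c_i+\frac{\Delta_i(S)-c_i}{t\,r_i(S)},\qquad\text{where } r_i(S)=d_i+\frac{|\Delta_i(S)|}R .$$
> 3. Return $\hat\phi_i=c_i$ for all $i$.

**Theoretical analysis.** The proofs are in Appendix B. We begin with the exact guarantees.

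**Theorem 2.** *SWAM uses at most $T$ evaluations in every run and is averaging. For every game and player, $\mathbb E[\hat\phi_i]=\phi_i$.*

The main result states that, to first order, these guarantees add nothing to the variance $v_i/T$ of plain sample reuse.

**Theorem 3.** *There is an absolute constant $C_1$ such that, for every game and player,*

$$
\mathbb V[\hat\phi_i]\le\frac{v_i+C_1\eta}{T}\le\frac1T\left(\frac{\pi^2}4+O\Bigl(\Bigl(\frac{n\log^6T}{T}\Bigr)^{1/4}\Bigr)\right).
$$

The proof rests on one observation. Suppose an estimate stays near the lower end of its interval for a long time. Then little mass lies below the estimate, since otherwise the interval would grow. The estimate is also close to the mean, so little mass lies above it either. Boundary players therefore have nearly constant marginal contributions, which controls both their variance and their cost.

Unbiasedness and Chebyshev's inequality give the following.

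**Corollary 1.** *The MSE of every player is at most $(\pi^2/4+C_1\eta)/T$, and*

$$
\mathbb P(|\hat\phi_i-\phi_i|\ge\varepsilon)\le\frac{\pi^2/4+C_1\eta}{\varepsilon^2T}.
$$

*In particular, $O(\varepsilon^{-2}+n\log^6n)$ evaluations suffice for MSE $\varepsilon^2$.*

## 6 Lower Bounds

SWAM is neither non-adaptive nor marginalist, and both departures from ApproShapley are necessary. In this section $n$ exceeds an absolute constant and $n\le T\le2^{n/10}$. Algorithms may be biased. The proofs are in Appendix C.

**Theorem 4.** *Suppose a non-adaptive algorithm with budget $T$ gives every null player the estimate zero almost surely. Then some player in some $\{0,1\}$-valued game has MSE at least $n^2/(1024\,T^2)$.*

No post-processing of non-adaptive samples can therefore combine the null player property with SVARM's rate $O(\log n/T)$ unless $T=\Omega(n^2/\log n)$.

**Theorem 5.** *For every marginalist algorithm with budget $T$, some player in some $\{0,1\}$-valued game has MSE at least $n/(3200\,T\log_2T)$.*

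The same proofs yield two simpler facts. Every averaging algorithm needs at least $n$ evaluations, and every algorithm obeys the familiar Monte Carlo bound $\Omega(1/T)$ in the stated range. Hence SWAM's rate is optimal up to a constant, and its minimum budget is optimal up to logarithmic factors.

## 7 Conclusion

The accuracy gained by SVARM and its successors is compatible with estimates that are weighted averages of observed marginal contributions. From a near-linear budget onwards, null and dummy players can be valued exactly and signs can be respected, with no bias and no first-order increase in variance.

**Limitations and future work.** SWAM needs the budget and the range of the game in advance. We have not optimized $C_0$ or the power $\log^6n$, and we make no claim about practical performance. Theorem 5 leaves a gap of $\log T$. Finally, SWAM's estimates need not sum to $\nu(\mathcal N)$ in each run, as those of ApproShapley do. We do not know whether this property can be added at the same rate.

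## References

[1] J. Castro, D. Gómez, J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 2009.

[2] J. Milnor. Reasonable outcomes for n-person games. RAND memorandum, 1952.

[3] P. Kolpaczki, V. Bengs, M. Muschalik, E. Hüllermeier. Approximating the Shapley value without marginal contributions. arXiv:2302.00736.

[4] W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.

[5] S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265.

[6] R. Mitchell, J. Cooper, E. Frank, G. Holmes. Sampling permutations for Shapley value estimation. arXiv:2104.12199.

[7] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. AISTATS, 2023.

[8] W. Li, Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. arXiv:2410.23808.

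[9] C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. ICLR, 2025.

[10] D. Rundel, F. Fumagalli, M. Muschalik, B. Bischl, M. Feurer. ShaplEIG: Bayesian experimental design for Shapley value estimation. arXiv:2606.02247.

[11] E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 2004.

[12] E. Blais. Testing juntas nearly optimally. STOC, 2009.

[13] Y. Bao, A. De, S. Kannan. Testing and estimating the maximum influence of Boolean functions. arXiv:2612.48966.

[14] R. Rubinfeld, A. Vasilyan. Approximating the noise sensitivity of a monotone Boolean function. arXiv:1904.06745.

[15] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[16] H. P. Young. Monotonic solutions of cooperative games. *International Journal of Game Theory*, 1985.

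[17] S. Hart. A note on the edges of the n-cube. *Discrete Mathematics*, 1976.

## Appendix A: Split Sampler Analysis

*Proof of Theorem 1.* Each block receives at most one pair, so each player reports at most once. We claim that the event that a block $B$ at depth $d$ receives $(S,S')$ has the following density in $(p,\theta)$:

$$
\frac{\gamma\lambda^{d-L}}{2p(1-p)}\;\mathbb 1[(S,S')\text{ is split}]\;\mu_{p,B}(S,S'). \tag{2}
$$

For the root this follows from steps 1–3, since a split pair has $S\ne S'$.

Assume (2) for $B$, and fix a child $C$, values $p,\theta$, and an ordered split pair $(D,D')$. Consider the experiment that draws $(S,S')\sim\mu_{p,B}$ and forms the two lists, whether or not $(S,S')$ is split. Let $Z$ count the ordered pairs of distinct positions within one list that hold $(D,D')$. If $(S,S')$ is split, step 4 passes on $(D,D')$ with probability $Z/(2K)$. The required density is therefore

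$$
\frac{\gamma\lambda^{d-L}}{2p(1-p)}\;\mathbb E\Bigl[\frac Z{2K}\,;\ (S,S')\text{ is split}\Bigr].
$$

Since $C\subseteq B$, the intersections of all $2L+2$ entries with $C$ are i.i.d. and independent of the parts outside $C$. The part outside $C$ is constant along each list. Hence the joint law is invariant under permuting each list separately, and so are $Z$ and $K$.

Averaging over these permutations replaces the indicator that the first entries are split by $K/(L+1)^2$. By (1), $K=0$ forces $Z=0$. Any two entries of one list have law $\mu_{p,C}$, so the expectation above equals

$$
\frac{\mathbb E[Z]}{2(L+1)^2}=\frac{2L(L+1)\,\mu_{p,C}(D,D')}{2(L+1)^2}=\lambda\,\mu_{p,C}(D,D').
$$

This proves (2).

At a leaf $\{i\}$, the two orderings of $\{S,S\cup\{i\}\}$ have total mass $2p(1-p)\,p^{|S|}(1-p)^{n-1-|S|}$ under $\mu_{p,\{i\}}$. The pair is split for a set of thresholds of measure $|\Delta_i(S)|$. Integrating (2) gives the reporting probability $\gamma w_S|\Delta_i(S)|$.

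By (2), a block $B$ receives a pair with probability at most

$$
e\gamma\int_0^1\frac{\mathbb E_{\mu_{p,B}}|\nu(S)-\nu(S')|}{2p(1-p)}\,dp\le e\gamma\sum_{i\in B}a_i .
$$

For the inequality, redraw the players of $B$ one at a time. Consecutive coalitions then have law $\mu_{p,\{i\}}$, and the triangle inequality applies.

A receiving block above depth $L$ causes at most $4L$ evaluations, and the blocks at each of these $L$ depths partition $U$. Step 3 costs at most $2\kappa e\gamma\le4e\gamma H_n$ evaluations in expectation. Summing gives the expected cost. There are at most $2^{L+1}-2\le4n-2$ non-root blocks, so the cost never exceeds $2+2L(4n-2)\le8nL$. ∎

## Appendix B: SWAM Analysis

**Notation.** Write $H=H_T$. The *unstopped process* is Algorithm 2 without step (a), and $\mathcal F_t$ is its history through round $t$, with step 1 counted as round 1. Lemmas 2 and 4–6 concern this process. For a fixed player $i$, whose index we often omit, let $c_t$ and $[\ell_t,u_t]$ be the estimate and interval after round $t$. Define

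$$
M_t=t(c_t-\phi),\qquad g(c)=\sum_Sw_S|\Delta(S)-c|,\qquad
\Lambda=\sum_{t=2}^m\mathbb 1[i\in U_t]\,g(c_{t-1}),
$$

with $M_0=0$. Constants hidden in $O(\cdot)$ in this appendix are absolute and do not depend on $C_0$.

**Assumptions.** We take $C_0\ge3$. From $\eta\le1/2$ we obtain $T\ge16C_0^4nH^6$ and $2C_0^2\sqrt n\,H^2\le R\le\sqrt T/2$. In particular,

$$
R\ge2\sqrt n+1,\qquad R\ge4eH_n,\qquad R+2\le\sqrt T,\qquad L=O(H).
$$

Thus the call to Algorithm 1 is admissible.

### B.1 Unbiasedness of the Estimates

**Lemma 1.** *We have $\mathbb E[Y_i]=\phi_i$, $v_i\le\pi^2/4$ and $|Y_i|\le2\sqrt n$. Moreover, $\sum_i|\phi_i|\le3\sqrt n$.*

*Proof.* Convexity gives $Q\le\int_0^n(x(n-x))^{-1/2}dx=\pi$. Given $s$, each $\chi_i$ has mean $0$ and second moment $1$, and $|\chi_i|\le\sqrt{n-1}$. This proves the bounds on $v_i$ and $|Y_i|$.

For $0<|A|=s<n$, the coefficient of $\nu(A)$ in $\mathbb E[Y_i]$ is $1/(s\binom ns)=w_{A\setminus\{i\}}$ if $i\in A$, and $-1/((n-s)\binom ns)=-w_A$ otherwise. Together with the term $\nu(\mathcal N)/n$, this gives $\phi_i$.

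Since $\sum_i\chi_i=0$, we have $\mathbb E[\chi_i\chi_j]=-1/(n-1)$ for $i\neq j$. For any signs $\sigma_i$ it follows that $\mathbb E[(\sum_i\sigma_i\chi_i)^2]\le n^2/(n-1)\le2n$. Hence $\sum_i\sigma_i\phi_i\le1+\frac\pi2\sqrt{2n}\le3\sqrt n$. ∎

**Lemma 2.** *We always have $c_t\in[\ell_t,u_t]$. The sequence $(M_t)$ is a martingale with increments bounded by $R+2$. For all $t\le m$,*

$$
V_t:=\sum_{s=1}^t\mathbb V[M_s\mid\mathcal F_{s-1}]\le1+v_i(t-1)+R\Lambda\le3t+R\Lambda .
$$

*Proof.* The initial estimate has mean $\phi$ and lies in $[-1,1]$. For $t\ge2$, assume inductively that $c=c_{t-1}$ lies in its interval, so $|c|\le1$ and $d_i\le1/2$. Put $\xi=t(c_t-c)$. Then $M_t-M_{t-1}=\xi-(\phi-c)$. All expectations below are conditional on $\mathcal F_{t-1}$.

If $i\notin U_t$, then $\xi=Y_i-c$ has mean $\phi-c$, variance $v_i$ and absolute value at most $R$. By the definition of $U_t$, the estimate stays in its interval.

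If $i\in U_t$, Theorem 1 shows that $S$ is reported with probability exactly $w_Sr(S)$. By construction,

$$
r(S)\ge\max\Bigl\{\frac1t,\ \frac{|\Delta(S)-c|}R\Bigr\}. \tag{3}
$$

So after a report, $c_t$ is a convex combination of $c$ and $\Delta(S)$, and $|\xi|\le R$. Without a report, $\xi=0$. Finally,

$$
\mathbb E[\xi]=\sum_Sw_S(\Delta(S)-c)=\phi-c,\qquad
\mathbb E[\xi^2]=\sum_Sw_S\frac{(\Delta(S)-c)^2}{r(S)}\le R\,g(c).\qquad∎
$$

*Proof of Theorem 2.* Step 1 costs $n\le T/2$ evaluations and supplies $\nu(\mathcal N)$. Each later round costs at most $8nL+1$. Step (a) therefore always leaves $n$ evaluations for the final permutation. The averaging property follows from Lemma 2.

Let $\tau\le m$ be the last completed round. It is a stopping time of the unstopped process, and

$$
m(\hat\phi_i-\phi_i)=M_\tau+(m-\tau)(X_i-\phi_i), \tag{4}
$$

where $X_i$ is independent of that process and has mean $\phi_i$. Optional stopping proves unbiasedness. ∎

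### B.2 Sample Numbers

We use the following standard concentration bounds.

**Lemma 3.** *Let $Z_t\in[0,1]$ be a finite adapted sequence with conditional means $z_t$, and let $x>0$. Each of the events $\sum Z_t\ge2\sum z_t+x$ and $\sum z_t\ge2\sum Z_t+2x$ has probability at most $e^{-x}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum(Z_t-2z_t)$ and $\exp\sum(z_t/2-Z_t)$ have expectation at most one. Apply Markov's inequality. ∎

The next lemma bounds the mass that lies outside a boundary player's interval. Put

$$
G_t^-=\sum_Sw_S(\ell_t-\Delta(S))_+,\qquad G_t^+=\sum_Sw_S(\Delta(S)-u_t)_+,\qquad
\Gamma=\sum_{t=2}^m\mathbb 1[i\in U_t]\,(G_{t-1}^-+G_{t-1}^+).
$$

**Lemma 4.** *We have $\mathbb E[\Gamma]=O(RH)$, and $\Gamma=O(RH)$ with probability at least $1-2T^{-4}$.*

*Proof.* We treat $G^-$; the argument for $G^+$ is symmetric. Call round $t$ *successful* if $i\in U_t$, $G^-_{t-1}>1/T$ and $G_t^-\le G_{t-1}^-/2$. The sequence $G_t^-$ is nonincreasing and at most $2$, so at most $2+\log_2T$ rounds are successful.

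Suppose $i\in U_t$ and $G:=G_{t-1}^->1/T$. Give $S$ the mass $w_S(\ell_{t-1}-\Delta(S))_+$, so that the total mass is $G$. Let $b$ be the least value such that $\{S:\Delta(S)\le b\}$ has mass at least $G/2$.

By (3) and $c_{t-1}\ge\ell_{t-1}$, some $S$ with $\Delta(S)\le b$ is reported with probability at least $G/(2R)$. In that case $\ell_t\le b$. Then $G_t^-$ is at most the mass of $\{S:\Delta(S)<b\}$, which is at most $G/2$, and the round is successful.

If $z_t$ is the conditional probability of success, it follows that

$$
\sum_t\mathbb 1[i\in U_t]\,G_{t-1}^-\le1+2R\sum_tz_t .
$$

The sum $\sum_tz_t$ has expectation at most $2+\log_2T$. By Lemma 3 with $x=4H$, it is $O(H)$ with probability at least $1-T^{-4}$. ∎

**Lemma 5.** *We have $\mathbb E[\Lambda]=O(\sqrt T+RH^2)$, and $\Lambda=O(H^2\sqrt T)$ with probability at least $1-4T^{-4}$.*

*Proof.* If $i\in U_t$, then $c=c_{t-1}$ is within $R/t$ of an endpoint of its interval. For the lower endpoint,

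$$
g(c)=\phi-c+2\sum_Sw_S(c-\Delta(S))_+\le\frac{|M_{t-1}|}{t-1}+\frac{2R}t+2G_{t-1}^- .
$$

The upper endpoint is symmetric. Summing over rounds gives

$$
\Lambda\le\sum_{t=1}^{m-1}\frac{|M_t|}t+2RH+2\Gamma. \tag{5}
$$

By Lemma 2, $\mathbb E|M_t|\le\sqrt{3t}+\sqrt{R\,\mathbb E[\Lambda]}$. With Lemma 4, inequality (5) yields

$$
\mathbb E[\Lambda]\le2\sqrt{3T}+H\sqrt{R\,\mathbb E[\Lambda]}+O(RH).
$$

The middle term is at most $\frac12\mathbb E[\Lambda]+\frac12RH^2$. Since $\Lambda\le2m$ is finite, the first claim follows.

For the second claim, note that the increments of $M_t/\sqrt T$ are at most $1$ in absolute value, and that $e^y\le1+y+y^2$ for $|y|\le1$. Thus $\exp(\pm M_t/\sqrt T-V_t/T)$ are nonnegative supermartingales. By Ville's maximal inequality, with probability at least $1-2T^{-4}$,

$$
|M_t|\le4H\sqrt T+\frac{3t+R\Lambda}{\sqrt T}\qquad\text{for all }t\le m .
$$

On this event the sum in (5) is at most $4H^2\sqrt T+3\sqrt T+\eta\Lambda$, because $RH/\sqrt T=\eta$. Now use $\eta\le1/2$ and Lemma 4. ∎

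**Lemma 6.** *If $C_0$ is sufficiently large, then $\mathbb P(\tau<m)\le T^{-3}$.*

*Proof.* Let $J_t\le8nL$ be the cost of step (d) in round $t$. By Theorem 1,

$$
\mathbb E[J_t\mid\mathcal F_{t-1}]\le\frac{4e}R\Bigl(H_n+L^2\sum_{i\in U_t}a_i\Bigr)+2\sum_{i\in U_t}d_i .
$$

For every number $c$ we have $|c|\le|\phi_i|+g_i(c)$ and $a_i\le|c|+g_i(c)$. Apply these to the current estimates and use $\sum_i|\phi_i|\le3\sqrt n$. This gives

$$
\sum_t\mathbb E[J_t\mid\mathcal F_{t-1}]=O\Bigl(nH+\frac{H^2}R\Bigl(T\sqrt n+\sum_i\Lambda_i\Bigr)\Bigr).
$$

By Lemma 5, except with probability $4nT^{-4}$, this is

$$
O\bigl(\eta^{-1}(H^3\sqrt{nT}+nH^5)\bigr)=O(\eta T/C_0^2).
$$

Here we used $nH^6\le H^3\sqrt{nT}=\eta^2T/C_0^2$.

Apply Lemma 3 to $J_t/(8nL)$ with $x=4H$. Except with a further probability $T^{-4}$, we get $\sum_tJ_t=O(\eta T/C_0^2)$. The cost of the whole unstopped process, plus the reserve $8nL+n+1$, is then at most $(1-\eta)T+O(\eta T/C_0^2)$. For large $C_0$ this is at most $T$, so step (a) never returns. Finally, $(4n+1)T^{-4}\le T^{-3}$. ∎

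### B.3 Variance

*Proof of Theorem 3.* The two terms in (4) are uncorrelated. Also $\mathbb V[X_i]\le1$ and $\mathbb E[M_\tau^2]\le\mathbb E[M_m^2]$. Lemmas 2 and 6 therefore give

$$
\mathbb V[\hat\phi_i]\le\frac{1+v_im+R\,\mathbb E[\Lambda]}{m^2}+T^{-3}.
$$

By Lemma 5, $R\,\mathbb E[\Lambda]=O(R\sqrt T+R^2H^2)=O(\eta T)$. Since $m\ge(1-\eta)T\ge T/2$ and $\eta T\ge1$, the right-hand side is at most $(v_i+O(\eta))/T$. ∎

## Appendix C: Lower Bound Analysis

We view an observed $\Delta_i(S)$ as the edge $\{S,S\cup\{i\}\}$ of the hypercube in direction $i$. Every cycle in the hypercube uses each direction an even number of times. An averaging algorithm observes an edge in each direction. These $n$ edges form a forest and so span at least $n+1$ coalitions, which requires at least $n$ evaluations.

### C.1 Non-adaptive Algorithms

*Proof of Theorem 4.* Let $k=\lfloor n/2\rfloor$ and $A=\{1,\dots,k\}$. A player $i>k$ *sees* $D\subseteq A$ if some observed $\Delta_i(S)$ has $S\cap A=D$. Let $N_i$ be the number of sets that $i$ sees.

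Choose one observed edge for each such pair $(i,D)$. Along a cycle of chosen edges the intersection with $A$ would be constant, so each direction would occur at most once. This is impossible. The chosen edges thus form a forest on at most $T+1$ vertices, and $\sum_{i>k}N_i\le T$. Fix $i>k$ with $\mathbb E[N_i]\le2T/n$. Then $N_i\le4T/n$ with probability at least $1/2$.

Independently of the seed, put each $D\subseteq A$ into a family $\mathcal D$ independently with probability $q=n/(8T)$. Define $\nu(S)=\mathbb 1[i\in S\text{ and }S\cap A\in\mathcal D]$. Then

$$
\phi_i=\sum_{D\in\mathcal D}\omega_D,\qquad \omega_D=\frac1{(k+1)\binom k{|D|}},\qquad\sum_{D\subseteq A}\omega_D=1 .
$$

Since $\binom ks\ge2^{\min(s,k-s)}$, at most $2\log_2T+2$ sizes $s$ satisfy $\binom ks<T$. Each size carries total weight $1/(k+1)$. The seen sets of all other sizes number at most $T$, so together they weigh at most $1/(k+1)$. For $n\ge60$, the seen sets therefore have total weight at most $(2\log_2T+3)/(k+1)\le1/2$.

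Fix a seed with $N_i\le4T/n$. With probability at least $1/2$, no seen set belongs to $\mathcal D$. All observed marginal contributions of $i$ then vanish, so the answers are consistent with a $\{0,1\}$-valued game in which $i$ is null. There are finitely many such games, so $\hat\phi_i=0$ for almost every seed.

Conditional on this event, the unseen sets keep their distribution, and $\phi_i$ has mean at least $q/2$. The MSE averaged over games is thus at least $\frac14(q/2)^2=n^2/(1024T^2)$. ∎

### C.2 Marginalist Algorithms

*Proof of Theorem 5.* Call a coalition *central* if $n/4\le|S|\le3n/4$. Under $\mathbb P_0$, the worths of central coalitions are independent fair bits, and all other worths are zero.

Any $k$ vertices of a hypercube span at most $\frac12k\log_2k$ edges [17]. Hence at most $T\log_2T$ marginal contributions are observed. Fix a player $i$ whose expected number of observed marginal contributions under $\mathbb P_0$ is at most $\bar N=(T\log_2T)/n$, and set $\delta=1/(4\sqrt{\bar N})\le1/4$.

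Call an edge in direction $i$ *central* if both endpoints are central. We define two further laws, which differ from $\mathbb P_0$ only on these edges.

- Under $\mathbb P_1$, the upper endpoint of each central edge has worth $1$ with probability $\frac12+\delta$.
- Under $\mathbb P_2$, the game is generated as the algorithm runs. When a central edge is first touched, the evaluated endpoint gets a fair bit. The other endpoint independently gets worth $1$ with probability $\frac12+\delta$ if it is the upper one, and $\frac12-\delta$ if it is the lower one. Untouched edges are completed as under $\mathbb P_1$.

Whichever endpoint comes first, and whatever happened before, the edge's marginal contribution equals $1,0,-1$ with probabilities $\frac14+\frac\delta2,\ \frac12,\ \frac14-\frac\delta2$. So the seed and the function $\Delta_i$ have the same joint law under $\mathbb P_1$ and $\mathbb P_2$. Because the algorithm is marginalist, $\hat\phi_i$ has the same law under both.

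Given the earlier answers, the law of an answer under $\mathbb P_2$ differs from that under $\mathbb P_0$ only if it completes a central edge. By the chain rule, the laws of the seed and transcript satisfy

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_2)\le-\tfrac12\bar N\ln(1-4\delta^2)\le4\delta^2\bar N=\tfrac14 .
$$

By Pinsker's inequality, the laws of $\hat\phi_i$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $1/2$.

Let $b_j=\mathbb E_j[\phi_i]$. The central edges have total weight at least $1/3$, so $b_1-b_0\ge\delta/3$. Integrating $(x-b_0)^2+(x-b_1)^2\ge(b_1-b_0)^2/2$ over the common part of the two laws shows that

$$
\mathbb E_j[(\hat\phi_i-b_j)^2]\ge\delta^2/72\qquad\text{for some }j\in\{0,1\}.
$$

Under either law the variables $\Delta_i(S)$ are independent, and the nonconstant ones have $w_S\le2^{-n/4}$. Thus $\mathbb V_j[\phi_i]\le2^{-n/4}$. For large $n$ and $T\le2^{n/10}$,

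$$
\mathbb E_j[(\hat\phi_i-\phi_i)^2]\ge\frac{\delta^2}{144}-2^{-n/4}\ge\frac{\delta^2}{200}=\frac n{3200\,T\log_2T}.
$$

Under $\mathbb P_0$ and $\mathbb P_1$ the game is independent of the seed, so some fixed game attains this bound. ∎

For an arbitrary algorithm, comparing $\mathbb P_0$ with $\mathbb P_1$ directly and taking $\bar N=T$ gives the bound $\Omega(1/T)$ quoted in Section 6.
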